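# Sharp speed-accuracy relations for stochastic samplers of diffusion models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ikeda, Uda, Okanohara and Ito bounded the response of a deterministic diffusion sampler to a wrong initial distribution by the dissipation of the forward process. We determine how far this speed-accuracy relation extends to the reverse stochastic differential equation, assuming exact scores and smooth protocols. At constant temperature their relation reads $S\ge\mathcal R$, where $S$ is the entropy production and $\mathcal R$ is the normalized response of the 1-Wasserstein error. For the stochastic sampler we prove $S\ge\mathcal R-\frac12-\frac12\ln(2\mathcal R)$ whenever $\mathcal R\ge\frac12$, in every dimension. In dimension at least two we construct protocols that approach every point of this curve, using finely structured forces that need not be conservative. In particular, the error can grow at vanishing entropy production. For non-expansive forces, such as those of the usual linear schedules, error growth obeys the original relation with an extra factor of four, and this factor is optimal. For the optimal transport schedule no constant factor suffices.

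## I. Introduction

A diffusion model generates data by reversing a noising process [1, 2]. The noising process is an overdamped Langevin system, so its irreversibility is measured by the entropy production of stochastic thermodynamics [3]. The least entropy production needed to connect two distributions is governed by optimal transport [4, 5].

Ikeda, Uda, Okanohara and Ito [6] used this connection to study robustness. Suppose that generation starts from a perturbed distribution. They showed that the squared change of the 1-Wasserstein error, divided by the initial $\chi^2$-divergence, is controlled by the dissipation of the forward process. Minimizing this bound selects the optimal transport schedule.

Their proof covers the probability flow ordinary differential equation (ODE) and flow matching, where the correct and perturbed densities share one velocity field. The reverse stochastic differential equation (SDE) [2, 7], which they review as their first sampler, lacks this property. Existing error bounds for the SDE use data processing [8] or Lipschitz and contraction properties of the reverse drift [9, 10]. We know of no earlier counterpart of the speed-accuracy relation for it.

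Noise decreases the $\chi^2$-divergence, so one might expect it only to help. It can, however, increase the Wasserstein error. For smooth protocols with exact scores, we find the largest increase compatible with a given entropy production in dimension at least two. The answer has a threshold and a logarithmic correction, and it reduces to the relation of Ref. [6] as the sampling noise vanishes. The inequality has a short proof. Most of the work is the construction showing that it cannot be improved. We also find the optimal constant for non-expansive forces, and show that no constant exists for the optimal transport schedule.

Section II defines the samplers, and Sec. III recalls the deterministic relation. Section IV states and proves the results, with the constructions given in the appendices. Section V compares them with earlier work and lists what remains open.

## II. Diffusion models and stochastic samplers

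### A. Forward process

The forward process on $\mathbb R^d$ is $dx_t=f_t(x_t)\,dt+\sqrt{2T_t}\,dB_t$ for $0\le t\le\tau$, with a smooth temperature $T_t>0$. Its density satisfies

$$
\partial_t\mathcal P_t=-\nabla\cdot(\nu_t\mathcal P_t),\qquad \nu_t=f_t-T_t\nabla\ln\mathcal P_t .
$$

The data distribution is $q=\mathcal P_0$, and we call $\mathcal P_\tau$ the prior.

We run generation in the clock $\theta=\int_t^\tau T_s\,ds$. It goes from $0$ at the prior to $\Theta=\int_0^\tau T_s\,ds$ at the data, and a dot denotes $d/d\theta$. With $\rho_\theta=\mathcal P_t$ and $v_\theta=-\nu_t/T_t$,

$$
\partial_\theta\rho+\nabla\cdot(\rho v)=0,\qquad f/T=\nabla\ln\rho-v. \tag{1}
$$

A *protocol* is a solution $(\rho,v)$ of the continuity equation. For any temperature with total $\Theta$, Eq. (1) gives the force that realizes it.

### B. Reverse and estimated reverse process

We use the standard family of samplers [11, 12]

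$$
dX_\theta=(v_\theta+\alpha\nabla\ln\rho_\theta)(X_\theta)\,d\theta+\sqrt{2\alpha}\,dB_\theta . \tag{2}
$$

Here $\alpha=0$ is the probability flow ODE and $\alpha=1$ is the reverse SDE. We take $\alpha>0$ unless stated otherwise.

Started from $\rho_0$, the sampler has marginals $\rho_\theta$. The estimated reverse process uses the same drift but starts from another density $\tilde\rho_0$. Its output is $p=\tilde\rho_\Theta$. The relative perturbation $h=\tilde\rho/\rho-1$ solves

$$
(\partial_\theta+v\cdot\nabla)h=\alpha\,\rho^{-1}\nabla\cdot(\rho\nabla h). \tag{3}
$$

We write $\|\cdot\|$ for the norm of $L^2(\rho_\theta)$ and set

$$
D_\theta=\|h_\theta\|^2,\qquad 
W(\theta)=\mathcal W_1(\tilde\rho_\theta,\rho_\theta)=\max_{\operatorname{Lip}\psi\le1}\int\psi\,h_\theta\rho_\theta .
$$

Thus $D_\theta$ is the $\chi^2$-divergence, and the last equality is the Kantorovich–Rubinstein duality [13]. We assume $0<D_0<\infty$. The change of the error is $\Delta\mathcal W_1=W(\Theta)-W(0)$.

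### C. Regularity

All protocols in this paper are *regular* in the following sense.

- The density $\rho$ is positive and continuous, with finite moments of all orders.
- The time interval splits into finitely many closed pieces. On each piece $v$ and $\nabla\ln\rho$ are smooth, with bounded spatial derivatives of every order at least one.

None of our bounds depends on the size of these derivatives.

If $h_0$ is smooth and bounded with bounded derivatives, then so is the solution of the Kolmogorov equation (3). This justifies the integrations by parts below. General $h_0\in L^2(\rho_0)$ follow by approximation, because Eq. (3) is a linear contraction in $L^2$ and $W$ is continuous in that norm.

Every relation below is homogeneous in $h$. In examples we may therefore use any bounded $h_0$ of mean zero, and multiply it by a small constant to obtain a probability density.

## III. Entropy production and the deterministic relation

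Let $\sigma_\theta=\|v_\theta\|^2$. The entropy production of the forward process, and the dissipation used in Ref. [6], are

$$
S=\int_0^\tau\frac{\|\nu_t\|^2}{T_t}\,dt=\int_0^\Theta\sigma_\theta\,d\theta,\qquad 
w_{\rm D}=\int_0^\tau\|\nu_t\|^2\,dt .
$$

The length $\ell=\int_0^\Theta\sqrt{\sigma_\theta}\,d\theta=\int_0^\tau\|\nu_t\|\,dt$ satisfies

$$
\mathcal W_2(q,\mathcal P_\tau)\le\ell\le\sqrt{\tau w_{\rm D}}, \tag{4}
$$

by the Benamou–Brenier formula [14] and the Cauchy–Schwarz inequality.

For $\alpha=0$, Ref. [6] proves $(\Delta\mathcal W_1)^2\le\tau D_0w_{\rm D}$. We define the dimensionless response

$$
\mathcal R=\frac{(\Delta\mathcal W_1)^2}{\Theta D_0}.
$$

At constant temperature $\tau w_{\rm D}=\Theta S$, so their relation is

$$
S\ge\mathcal R\qquad(\alpha=0). \tag{5}
$$

A change of clock gives Eq. (5) for any temperature.

## IV. Main result

### A. Speed-accuracy relations for stochastic samplers

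For $r\ge\alpha/2$ define the increasing function

$$
\Gamma_\alpha(r)=r-\frac\alpha2-\frac\alpha2\ln\frac{2r}{\alpha},\qquad \Gamma_\alpha(\alpha/2)=0 .
$$

**Theorem 1.** For every regular protocol in any dimension, either $\mathcal R\le\alpha/2$ or

$$
S\ge\Gamma_\alpha(\mathcal R). \tag{6}
$$

Equation (6) tends to Eq. (5) as $\alpha\to0$. For fixed $\alpha$ and large $S$ it gives $\mathcal R\le S+\frac\alpha2\ln S+O(1)$, with no dependence on the dimension or the data. The next theorem shows that both the threshold and the logarithm are necessary.

**Theorem 2.** Let $d\ge2$ and $r\ge\alpha/2$, and fix $\tau$ and a constant temperature. There is a sequence of regular protocols and initial perturbations with $\Delta\mathcal W_1>0$ such that

$$
\mathcal R\to r,\qquad S\to\Gamma_\alpha(r),\qquad \frac{W(0)}{\mathcal W_1(p,q)}\to0 .
$$

The priors are centered isotropic Gaussians whose variance tends to infinity.

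Thus almost all of the final error in these examples is created during generation. When the prior is fixed, we obtain the exact amount of error growth in the limit of vanishing dissipation.

**Theorem 3.** For every regular protocol with prior $\mathcal N(0,I)$,

$$
\frac{\Delta\mathcal W_1}{\sqrt{D_0}}\le\sqrt{\tau w_{\rm D}}+\sqrt{\frac{\alpha\Theta}{2+\alpha\Theta}} . \tag{7}
$$

For $d\ge2$, any $\tau$ and any constant temperature, there are regular protocols with $q=\mathcal P_\tau=\mathcal N(0,I)$, and perturbations, such that

$$
w_{\rm D}\to0,\qquad \frac{W(0)^2}{D_0}\to0,\qquad \frac{\mathcal W_1(p,q)^2}{D_0}\to\frac{\alpha\Theta}{2+\alpha\Theta}.
$$

A condition on the forward force alone excludes this effect. Call the force *non-expansive* if

$$
(f_t(x)-f_t(y))\cdot(x-y)\le0\quad\text{for all }t,x,y .
$$

Examples are the forces of convex potentials and the linear forces of the variance exploding, cosine and conditional optimal transport schedules. For these schedules we work on closed time intervals where $0<T_t<\infty$.

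**Theorem 4.** Suppose that the protocol is regular, the force is non-expansive and $\Delta\mathcal W_1\ge0$.

(a) For every $\alpha>0$,

$$
\frac{(\Delta\mathcal W_1)^2}{\tau D_0}\le(1+\alpha)^2\,w_{\rm D}. \tag{8}
$$

(b) If $\alpha=1$ and $S\le\frac12\ln2$, then

$$
\mathcal R\le2(1-e^{-2S}). \tag{9}
$$

The constant in Eq. (8) is optimal, and every point of the curve (9) with $0<S\le\frac12\ln 2$ is approached. Both statements already hold for variance exploding diffusion of one-dimensional Gaussian mixtures.

### B. Proofs of the inequalities

We split the growth of the error into a transport rate $A$ and a mixing rate $M$. The estimate of $A$ and the use of the optimal $\psi$ are taken from Ref. [6].

**Lemma 1.** The function $W$ is Lipschitz. For almost every $\theta$ one has $\dot W=A+M$, where

$$
A^2\le D\sigma,\qquad M^2\le-\frac\alpha2\dot D . \tag{10}
$$

If the force is non-expansive, then also $M\le\alpha A$.

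*Proof.* Equations (1) and (3) give $\dot D=-2\alpha\|\nabla h\|^2$. For a fixed 1-Lipschitz $\psi$ they give

$$
\frac{d}{d\theta}\int\psi h\rho=\underbrace{\int(\nabla\psi\cdot v)\,h\rho}_{A}+\underbrace{\Big(-\alpha\int(\nabla\psi\cdot\nabla h)\,\rho\Big)}_{M}.
$$

The Cauchy–Schwarz inequality proves Eq. (10). Hence $W$ is a maximum of uniformly Lipschitz functions of $\theta$. Where $W$ is differentiable, its derivative equals that of any maximizing function, which touches it from below. We evaluate $A$ and $M$ at such a maximizer $\psi$.

For the last claim, freeze $\theta$ and put $F=f/T$. Let $Q_s$ be the semigroup of $dY=F(Y)\,ds+\sqrt2\,dB_s$. Two solutions driven by the same noise do not move apart, so $Q_s\psi$ is 1-Lipschitz. Maximality of $\psi$ gives $\int(Q_s\psi-\psi)h\rho\le0$. Divide by $s$ and let $s\to0$, putting the derivatives on the smooth function $h\rho$. This yields

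$$
0\ge\int\psi\,\nabla\cdot\big(\nabla(h\rho)-Fh\rho\big)=-\int\nabla\psi\cdot(\nabla h+hv)\,\rho=\frac M\alpha-A ,
$$

where we used $F=\nabla\ln\rho-v$. ∎

The two rates compete, because mixing uses up the divergence $D$ that transport needs.

*Proof of Theorem 1.* Fix $\beta\in(0,1)$ and put $b=\beta D_\theta/D_0\le\beta$. If $b=0$, both rates vanish. Otherwise Lemma 1 gives

$$
\dot W^2\le\frac{A^2}{b}+\frac{M^2}{1-b}\le\frac{D_0}{\beta}\left(\sigma-\frac\alpha2\,\frac{\dot b}{1-b}\right). \tag{11}
$$

Integrate and use $(\Delta\mathcal W_1)^2\le\Theta\int\dot W^2d\theta$. We obtain

$$
S\ge\beta\mathcal R+\frac\alpha2\ln(1-\beta).
$$

For $\mathcal R>\alpha/2$, the choice $\beta=1-\alpha/(2\mathcal R)$ gives Eq. (6). ∎

*Proof of Eq. (7).* Let $\delta=D_\Theta/D_0\le1$. Integrating the two bounds (10) separately gives

$$
\frac{\Delta\mathcal W_1}{\sqrt{D_0}}\le\ell+\sqrt{\frac{\alpha\Theta(1-\delta)}2}.
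$$

A 1-Lipschitz function has standard deviation at most $1$ under $\mathcal N(0,I)$, by the Gaussian Poincaré inequality [15]. By Eq. (4), its standard deviation under $q$ is at most $1+\ell$. Therefore

$$
\frac{\Delta\mathcal W_1}{\sqrt{D_0}}\le\frac{W(\Theta)}{\sqrt{D_0}}\le(1+\ell)\sqrt\delta\le\ell+\sqrt\delta .
$$

The smaller of $\delta$ and $\alpha\Theta(1-\delta)/2$ is at most $\alpha\Theta/(2+\alpha\Theta)$. Equation (4) completes the proof. ∎

*Proof of Eqs. (8) and (9).* Lemma 1 gives $\dot W\le(1+\alpha)A\le(1+\alpha)\sqrt{D_0\sigma}$. Integration and Eq. (4) prove Eq. (8).

For Eq. (9), take $\beta=e^{2S}/4\in[\frac14,\frac12]$ and $b=\beta D_\theta/D_0$. Put $G(b)=(4-1/b)_+$. We claim that, whenever $A+M>0$,

$$
(A+M)^2\le A^2/b+G(b)M^2 .
$$

Normalize $A+M=1$, so that $M\le A$ means $A\ge\frac12$. The right side is convex in $A$. At $A=\frac12$ its value is $(1/b+G)/4\ge1$ and its derivative is $1/b-G$. This derivative is nonnegative because $1/b\ge2\ge G$, which proves the claim.

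Consequently $(\dot W)_+^2\le(D_0/\beta)\big(\sigma-\frac12G(b)\dot b\big)$, and

$$
\mathcal R\le\frac1\beta\left[S+\frac12\int_{1/4}^{\beta}\Big(4-\frac1b\Big)db\right]=2-\frac1{2\beta}=2(1-e^{-2S}).\qquad∎
$$

The examples that complete Theorem 4 are in Appendix C.

### C. Protocols that approach the bounds

Let $x$ be the first coordinate and take $\psi=x$. Equality in Eq. (10) asks for a velocity in the $x$ direction proportional to $h$. It also asks that $\nabla h$ be a constant vector in the negative $x$ direction.

The second condition matters only where there is probability mass. We divide the plane into thin lanes, separated by walls of very low density across which $h$ may change rapidly. The lanes are almost parallel to the $x$ axis. Their slight tilt through a rapidly oscillating perturbation gives $h$ the required slope along each lane. Diffusion changes that slope, so we repeatedly remove the walls and rebuild them with a new tilt. Appendix B shows that this costs arbitrarily little entropy production and proves the following statement.

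**Proposition 1.** Let $d\ge2$, and let $A,M\ge0$ be smooth functions on $[0,\Theta]$. Set

$$
m(\theta)=\int_0^\theta(A+M),\qquad \bar D(\theta)=1-\frac2\alpha\int_0^\theta M^2,
$$

and suppose that $m^2<\bar D$ on $[0,\Theta]$. Then there is a sequence of regular protocols with prior $\mathcal N(0,I)$, and bounded perturbations $h_0$ of mean zero, such that

$$
D_0\to1,\qquad W(0)\to0,\qquad \liminf W(\Theta)\ge m(\Theta),\qquad S\to\int_0^\Theta\frac{A^2}{\bar D}\,d\theta .
$$

If $A=0$, the data distribution is exactly $\mathcal N(0,I)$.

*Proof of Theorem 2.* Put $\beta=1-\alpha/(2r)\in[0,1)$. Choose $\delta\in(0,1)$ and then $\Theta<\delta/r$. Guided by the equality case of Eq. (11), set

$$
A=c\beta\bar D,\qquad M=c(1-\beta\bar D),\qquad \dot{\bar D}=-\frac{2c^2}{\alpha}(1-\beta\bar D)^2,\qquad \bar D(0)=1 .
$$

We choose $c>0$ so that $\bar D(\Theta)=\delta$, which means

$$
c^2\Theta=\frac\alpha2\int_\delta^1\frac{dD}{(1-\beta D)^2}=r\,\frac{1-\delta}{1-\beta\delta}\le r .
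$$

Then $m=c\theta$ and $m^2\le r\Theta<\delta\le\bar D$, so Proposition 1 applies. It gives $\liminf\mathcal R\ge c^2\Theta$ and

$$
S\to\frac\alpha2\int_{\beta\delta}^{\beta}\frac{b\,db}{(1-b)^2}.
$$

As $\delta\to0$, these two values tend to $r$ and $\Gamma_\alpha(r)$. Along a diagonal sequence, Theorem 1 also gives $\limsup\mathcal R\le r$.

Finally, the scaling $x\mapsto\lambda x$, $\theta\mapsto\lambda^2\theta$ preserves $S$ and $\mathcal R$. It brings $\Theta$ to the prescribed value and changes the prior to $\mathcal N(0,\lambda^2I)$. ∎

*End of the proof of Theorem 3.* Take $A=0$ and $M=m_*/\Theta$ with $m_*>0$. The hypothesis of Proposition 1 becomes $m_*^2<1-2m_*^2/(\alpha\Theta)$, that is, $m_*^2<\alpha\Theta/(2+\alpha\Theta)$. Let $m_*$ increase to this limit. Equation (7) supplies the matching upper bound. ∎

### D. Optimality in the noise schedule

The constant-speed 2-Wasserstein geodesic minimizes $w_{\rm D}$ between given endpoints. At positive temperature, the force (1) that realizes it can be expansive, so Theorem 4 need not apply. In fact no bound of the form (8) holds for this schedule.

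**Proposition 2.** Fix $\alpha>0$, $\tau$ and a constant temperature. There is $c>0$, depending only on $\alpha\Theta$, with the following property. For every $\epsilon>0$ there are a smooth positive density $q$ on $\mathbb R$ and an initial perturbation such that the optimal transport schedule between $q$ and $\mathcal N(0,1)$ is regular and satisfies

$$
\tau w_{\rm D}\le\epsilon^2,\qquad \Delta\mathcal W_1\ge c\sqrt{D_0}.
$$

The data are a Gaussian with a narrow gap at the origin, and the proof is in Appendix D. On the same schedule the ODE sampler has $|\Delta\mathcal W_1|\le\epsilon\sqrt{D_0}$ by Ref. [6]. The robustness guarantee for optimal transport therefore depends on sampling deterministically.

## V. Discussions

### A. Comparison with similar bounds

The Wasserstein estimates of Refs. [9, 10] also treat score errors, which we do not. They involve Lipschitz, dissipativity or functional-inequality constants, whereas Theorem 1 contains no such constant. Recent work relates entropy production to the Kullback–Leibler error of samplers [16] and to the score matching objective [17]. Reference [18] studies how perturbations of the generation dynamics reach output statistics. Reference [19] bounds the dissipation of a controller that misses its target. These works address different quantities from $\Delta\mathcal W_1$.

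The synchronous coupling in Lemma 1 is classical. Von Renesse and Sturm [20] characterized Wasserstein contraction of diffusions by lower curvature bounds. For a Langevin equation in a fixed potential, the corresponding condition is convexity. Thus the possibility of error growth in a non-convex potential is not new. Theorems 1–3 determine its extremal size.

For a static equilibrium protocol, Eq. (3) has a self-adjoint semigroup $K_\theta$. The spectral theorem gives

$$
\|K_\Theta\psi-\psi\|^2\le\alpha\Theta\,\|\nabla\psi\|^2\,\sup_{u>0}\frac{(1-e^{-u})^2}{u},
$$

and hence $\mathcal R<0.41\alpha$. Reaching the threshold $\alpha/2$ therefore requires driving, although the cost of that driving tends to zero.

Obtaining a degenerate diffusion from thin insulating layers is a standard idea in homogenization; see Refs. [21, 22] for general limits of diffusion energies. A related use of auxiliary memory to strengthen Markovian thermalization appears in Ref. [23]. Our construction moves such layers at negligible entropy production and steers them so that Eqs. (10) and (11) are saturated together.

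### B. Future studies

Theorems 2 and 3 use finely structured forces, which we have not made conservative. We do not claim that typical trained models behave in this way. All our examples concern the ratio $(\Delta\mathcal W_1)^2/D_0$ and use perturbations of small amplitude, so we claim no sharpness at a prescribed value of $D_0$.

Three cases remain open:

1. The optimal relation for arbitrary forces in one dimension.
2. The optimal relation for non-expansive forces when $\alpha=1$ and $S>\frac12\ln2$.
3. The optimal relation for the standard Gaussian prior at a given $\Theta$ and a given $S>0$.

## Appendix A: A stability estimate

**Lemma 2.** Let $h$ solve Eq. (3) on $[\theta_1,\theta_2]$. Let $\hat h$ be smooth and bounded with bounded derivatives, and let $J$ be a bounded Lipschitz vector field. Define

$$
E_0=(\partial_\theta+v\cdot\nabla)\hat h-\alpha\rho^{-1}\nabla\cdot(\rho J),\qquad E_1=\nabla\hat h-J .
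$$

Then $u=h-\hat h$ satisfies

$$
\|u_{\theta_2}\|\le\|u_{\theta_1}\|+\int_{\theta_1}^{\theta_2}\|E_0\|\,d\theta+\Big(\frac\alpha2\int_{\theta_1}^{\theta_2}\|E_1\|^2d\theta\Big)^{1/2}.
$$

*Proof.* We have $(\partial_\theta+v\cdot\nabla)u=\alpha\rho^{-1}\nabla\cdot(\rho(\nabla u+E_1))-E_0$. Therefore

$$
\frac{d}{d\theta}\|u\|^2=-2\alpha\langle\nabla u,\nabla u+E_1\rangle-2\langle u,E_0\rangle\le\frac\alpha2\|E_1\|^2+2\|u\|\,\|E_0\| .
$$

Thus $\|u_\theta\|^2\le y(\theta)$, where

$$
y(\theta)=\|u_{\theta_1}\|^2+\frac\alpha2\int_{\theta_1}^{\theta_2}\|E_1\|^2+2\int_{\theta_1}^\theta\|u\|\,\|E_0\| .
$$

Since $\dot y\le2\sqrt y\,\|E_0\|$, the claim follows. ∎

If $\hat h$ is independent of time, we may take $J=0$. The increase of $\|u\|$ is then at most

$$
\operatorname{Lip}(\hat h)\left[\int_{\theta_1}^{\theta_2}\|v\|\,d\theta+\sqrt{\alpha(\theta_2-\theta_1)/2}\right]. \tag{A1}
$$

## Appendix B: Proof of Proposition 1

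It suffices to treat $d=2$, since further coordinates can be left standard Gaussian and unperturbed. Let $\gamma$ be the standard Gaussian density on $\mathbb R^2$. Let $\varphi$ and $\Phi$ be the one-dimensional standard Gaussian density and distribution function.

### 1. A model that diffuses in one direction

On an auxiliary plane with points $X=(x,z)$, let $e=(1,\omega(\theta))$ and $\partial_e=e\cdot\nabla$. Consider

$$
\partial_\theta\bar\rho+\partial_e(\mu\bar h\bar\rho)=0,\qquad 
(\partial_\theta+\mu\bar h\,\partial_e)\bar h=\alpha\bar\rho^{-1}\partial_e(\bar\rho\,\partial_e\bar h), \tag{B1}
$$

with $\bar\rho_0=\gamma$, $\bar h_0=z$, and controls $\mu(\theta),\omega(\theta)$. A solution is $\bar\rho=\mathcal N(0,\Sigma)$ and $\bar h=k\cdot X$, where

$$
\dot\Sigma=\mu(ek^\top\Sigma+\Sigma ke^\top),\qquad \dot k=-(e\cdot k)(\mu k+\alpha\Sigma^{-1}e). \tag{B2}
$$

Put $m=(\Sigma k)_1$, $\bar D=k^\top\Sigma k$ and $V=\Sigma_{11}$. Direct differentiation gives

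$$
\dot m=\mu\bar D-\alpha\,e\cdot k,\qquad \dot{\bar D}=-2\alpha(e\cdot k)^2,\qquad \dot V=2\mu m,\qquad \frac{d}{d\theta}\ln\det\Sigma=2\mu\,e\cdot k .
$$

Choose $\mu=A/\bar D$ and $\omega=-(k_1+M/\alpha)/k_2$, so that $e\cdot k=-M/\alpha$. As long as the solution exists, $m$ and $\bar D$ are the functions in Proposition 1, and $V\ge1$.

We check that it exists on all of $[0,\Theta]$. The displayed equations bound $V$, and they bound $\det\Sigma$ above and away from zero. Since

$$
k_2^2\det\Sigma=V\bar D-m^2\ge\bar D-m^2>0,
$$

$|k_2|$ is also bounded above and away from zero. Using $\Sigma_{12}=(m-Vk_1)/k_2$, we find

$$
(\Sigma^{-1}e)_1=\frac1V+\frac{(m-Vk_1)(m/V+M/\alpha)}{V\bar D-m^2}.
$$

The equation for $k_1$ is therefore affine with bounded coefficients. Hence $k_1$, $\Sigma_{12}$ and $\Sigma_{22}$ stay bounded, and the solution continues to $\Theta$.

We now keep the resulting function $\mu(\theta)$ and approximate $\omega(\theta)$ uniformly by a step function with $K$ steps. Solutions of Eq. (B2) depend continuously on the controls. So $\int x\bar h_\Theta\bar\rho_\Theta$ and $\iint\mu^2\bar h^2\bar\rho$ can be made arbitrarily close to $m(\Theta)$ and $\int A^2/\bar D$. Fix such a step function.

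### 2. Localization

Let $R$ be large. Put $H=\chi(X/R)\bar h$, where $\chi$ is a smooth radial cutoff equal to $1$ on the unit disk and supported in $|X|<2$.

Put $a=\chi_1\mu\bar h$, where $0\le\chi_1\le1$ is smooth and compactly supported. We take $\chi_1=1$ on all trajectories of the linear field $\mu\bar he$ that visit $|X|\le2R$. From now on $\bar\rho$ denotes the density transported from $\gamma$ by $ae$. It agrees with the Gaussian solution on $|X|\le2R$, and with $\gamma$ outside a compact set.

By Eq. (B1), the residual

$$
\mathcal E=(\partial_\theta+a\partial_e)H-\alpha\bar\rho^{-1}\partial_e(\bar\rho\,\partial_eH)
$$

is supported in $R\le|X|\le2R$ and is polynomially bounded there. Hence $\int\|\mathcal E\|_{L^2(\bar\rho)}d\theta\to0$ as $R\to\infty$.

The cutoff trajectories obey a linear growth bound independent of $R$, and each agrees with the linear trajectory for large $R$. By dominated convergence, $\iint a^2\bar\rho$ and $\int xH_\Theta\bar\rho_\Theta$ tend to their values without cutoff. The second moments stay bounded, and $\int H_0^2\gamma\to1$.

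Fix $R$. Below, constants $C$ and $O(\cdot)$ may depend on the choices made so far. Constants $C_n$ may also depend on $n$, but not on $N$.

### 3. Compression into strips

For $n\ge2$ and $j=0,\dots,n-1$, define

$$
Y_j(z)=\Phi^{-1}\!\left(\frac{j+\Phi(z)}{n}\right).
$$

The maps $(x,z)\mapsto(x,Y_j(z))$ send the auxiliary plane onto $n$ disjoint open strips of the physical plane. The average of their images of $\gamma$ is $\gamma$.

Let $\epsilon_j=\sup Y_j'$, where $Y_j'=\varphi(z)/(n\varphi(Y_j))$. The function $\mathcal I=\varphi\circ\Phi^{-1}$ is concave and nonnegative, so $\mathcal I((j+u)/n)\ge\mathcal I(u)/n$. This gives $\epsilon_j\le1$. For strips lying at bounded height, $\epsilon_j$ is of order $1/n$. Therefore

$$
\bar\epsilon_n^2:=\frac1n\sum_j\epsilon_j^2\to0 .
$$

Define the initial perturbation by $h_0(x,Y_j(z))=H_0(x,z)$. It is smooth and compactly supported, and $D_0=\int H_0^2\gamma$. Since $H_0$ is odd in $z$, it has mean zero for each $x$. Thus every 1-Lipschitz $\psi$ satisfies

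$$
\int\psi h_0\gamma=\frac1n\sum_j\int\big[\psi(x,Y_j(z))-\psi(x,Y_j(0))\big]H_0\,\gamma\le\bar\epsilon_n ,
$$

where we used $|H_0|\le|z|$. Hence $W(0)\le\bar\epsilon_n$.

### 4. Lanes and walls

Let $N$ be large. We use three smooth functions.

- A 1-periodic function $g$ with $|g|\le1$, $g'\ge-\frac12$, and $g(t)=-t/2$ for $|t|\le\frac12-\frac1N$. It is obtained by mollifying a sawtooth.
- A staircase $\kappa$, independent of $N$, with bounded derivative and $|\kappa(t)-t|\le1$. It equals the integer $i$ whenever $|t-i|\le\frac13$.
- A compactly supported cutoff $0\le\chi_2\le1$, equal to $1$ within distance $3$ of the supports of $a$ and $H$ at all times.

On a step where $\omega$ is constant, put

$$
\zeta=z-\omega x,\qquad z'=z+\frac{\chi_2(x,z)\,g(N\zeta)}{N},\qquad \Xi_j(x,z)=(x,Y_j(z')).
$$

Since $\partial_zz'\ge\frac12-C/N$, the map $\Xi_j$ is a diffeomorphism onto strip $j$ for large $N$. We define the protocol on this step by

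$$
\rho=\frac1n\sum_j(\Xi_j)_\#\bar\rho,\qquad v=(\Xi_j)_*(ae)\quad\text{on strip }j .
$$

It solves the continuity equation. Where $\chi_2=1$, the identity $\partial_e\zeta=0$ gives $(\Xi_j)_*e=(1,\omega Y_j'(z'))$. Consequently

$$
\sigma_\theta=\int a^2\bar\rho+O(\bar\epsilon_n^2). \tag{B3}
$$

We apply Lemma 2 with the following choices, written in the coordinates $(x,z)$ of each strip:

$$
\hat h=H\circ\pi,\qquad \pi(x,z)=\Big(x,\ \omega x+\frac{\kappa(N(z'-\omega x))}{N}\Big),\qquad J=(\Xi_j)_*\big((\partial_eH)\,e\big).
$$

The map $\pi$ moves points by at most $2/N$. So $\hat h$ and $J$ are supported where $\chi_2=1$. There $z'-\omega x$ is constant along $e$, and therefore $\partial_e(H\circ\pi)=(\partial_eH)\circ\pi$.

The weighted divergence is preserved when a density and a vector field are pushed forward together. Thus $\rho^{-1}\nabla\cdot(\rho J)=\bar\rho^{-1}\partial_e(\bar\rho\,\partial_eH)$. It follows that

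$$
E_0=\mathcal E+O(1/N).
$$

To estimate $E_1$, call a point a *lane point* if $N\zeta$ is at distance less than $\frac12-\frac1N$ from an integer. At such a point of $\{\chi_2=1\}$, the number $N(z'-\omega x)$ is within $\frac14$ of that integer, so $\kappa$ is locally constant. Locally $\hat h$ depends only on the physical coordinate $x$, and

$$
\nabla\hat h=\big((\partial_eH)\circ\pi,\ 0\big),\qquad |E_1|\le C(1/N+\epsilon_j).
$$

The remaining points in the supports of $\hat h$ and $J$ have probability $O(1/N)$. On them $|E_1|\le C_n$. Indeed, $\hat h$ has a uniformly bounded gradient in $(x,z')$, and $Y_j'$ is bounded below on compact sets. Altogether,

$$
\|E_1\|^2\le C\bar\epsilon_n^2+C_n/N .
$$

### 5. Rebuilding the walls

Before each step we insert an interval of length $1/N$. During it $\bar\rho$ is frozen and $g$ is replaced by $sg$, with $s$ increasing linearly from $0$ to $1$. The velocity is that of the moving maps $\Xi_j$. After the step we insert the reverse operation. We shorten the last step by $2K/N$, so the total duration is exactly $\Theta$. This changes the final quantities of the auxiliary model by $O(1/N)$.

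On an inserted interval $|v|\le1$, so it produces entropy at most $1/N$. There we use $\hat h(x,Y_j(z'))=H(x,z')$ with $H$ frozen. This function is independent of time in physical coordinates and has Lipschitz constant at most $C_n$. By Eq. (A1), $\|h-\hat h\|$ increases by at most $C_nN^{-1/2}$. At each junction, the two choices of $\hat h$ differ by $O(1/N)$.

The resulting protocol is regular. It is smooth on each time interval, and $\rho=\gamma$ and $v=0$ outside a compact subset of the open strips. Its prior is $\gamma$. If $A=0$, then $a=0$, so it also ends at $\gamma$.

Summing the estimates over all intervals gives

$$
\|h_\Theta-\hat h_\Theta\|\le\int\|\mathcal E\|_{L^2(\bar\rho)}d\theta+C\bar\epsilon_n+C_nN^{-1/2}.
$$

Equation (B3) gives $S=\iint a^2\bar\rho+O(\bar\epsilon_n^2+1/N)$. Testing with $\psi=x$ gives

$$
W(\Theta)\ge\int xH_\Theta\bar\rho_\Theta-\|x\|\,\|h_\Theta-\hat h_\Theta\|-O(1/N).
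$$

Let $N\to\infty$, then $n\to\infty$, then $R\to\infty$, and finally refine the step function. A diagonal sequence proves Proposition 1. ∎

## Appendix C: Sharpness of Theorem 4

Fix $s>0$ and take $f=0$ at constant temperature, with

$$
\Theta=\frac{1-e^{-2s}}2,\qquad \rho_\theta=\frac1n\sum_{j=1}^n\mathcal N(jL,\,1-2\theta).
$$

This protocol is regular, and $v=\partial_x\ln\rho$.

Fix $n$ and let $L\to\infty$. In the coordinate $y=x-jL$, the score converges locally uniformly to $-y/(1-2\theta)$. It is also bounded by $C(1+|y|)$ uniformly in $L$. To see this, note that the posterior weight of component $i$ is at most

$$
\min\Big\{1,\ \exp\Big(-\frac{(x-iL)^2-y^2}{2(1-2\theta)}\Big)\Big\},
$$

so its product with $|x-iL|$ is at most $|y|+1$. Dominated convergence gives $S\to\int_0^\Theta d\theta/(1-2\theta)=s$.

The same convergence and growth bound apply to the drift $(1+\alpha)\partial_x\ln\rho$ of Eq. (2). Hence the mean displacement $U(x)=\mathbb E[X_\Theta-X_0\mid X_0=x]$ converges to that of the limiting linear SDE:

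$$
U(jL+y)\to-(1-e^{-(1+\alpha)s})\,y\qquad\text{locally uniformly.}
$$

Choose smooth compactly supported functions $k$ and $b$, with $k$ odd, $b\ge0$ even, and $\int b\varphi\ge\int|k|\varphi$. Put $k_1=-b$, $k_n=b$, and $k_j=k$ otherwise. Define

$$
h_0\rho_0=\frac1n\sum_{j=1}^n(k_j\varphi)(x-jL).
$$

For large $L$ the summands have disjoint supports, and $\int_{-\infty}^xh_0\rho_0\le0$ for all $x$. Thus $\psi=x$ is optimal at $\theta=0$. Using the same test function at $\theta=\Theta$ gives

$$
\Delta\mathcal W_1\ge\int Uh_0\rho_0\ \longrightarrow\ \frac{n-2}{n}\,(1-e^{-(1+\alpha)s})\int(-y)k\varphi .
$$

In the same limit, $D_0\to\frac{n-2}{n}\int k^2\varphi+\frac2n\int b^2\varphi$.

Now let $n\to\infty$, and then let $k\to-y$ in $L^2(\varphi)$. Along a diagonal sequence $S\to s$ and

$$
\liminf\mathcal R\ge\frac{2(1-e^{-(1+\alpha)s})^2}{1-e^{-2s}} .
$$

For $\alpha=1$ this is $2(1-e^{-2s})$, which matches Eq. (9). For every $\alpha$, its ratio to $s$ tends to $(1+\alpha)^2$ as $s\to0$. Since $\tau w_{\rm D}=\Theta S$, the constant in Eq. (8) is optimal. ∎

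## Appendix D: Proof of Proposition 2

Let $\xi$ be smooth, odd and nondecreasing, with $\xi(x)=1$ for $x\ge1$. For small $\eta>0$ set

$$
\Lambda_\theta(x)=x+\frac{\epsilon\theta}{\Theta}\,\xi(x/\eta),\qquad \rho_\theta=(\Lambda_\theta)_\#\varphi .
$$

The map $\Lambda_\Theta$ is increasing, so this is the optimal transport schedule. It is regular, with $|v|\le\epsilon/\Theta$ and $\tau w_{\rm D}\le\epsilon^2$.

Let $s_\theta^2=1-\frac12e^{-2\alpha\theta}$, and let $u_\theta$ be the density of $\mathcal N(0,s_\theta^2)$ divided by $\varphi$. This function is even and bounded, and it solves $\partial_\theta u=\alpha\varphi^{-1}(\varphi u')'$. Take $h_0(x)=\xi(x/\delta)u_0(x)$ with $\delta>0$ small. Then

$$
D_0\le\int u_0^2\varphi=\frac2{\sqrt3},\qquad W(0)\le\int|x|\,u_0\varphi=s_0\sqrt{2/\pi}.
$$

On a short interval $[0,\theta_1]$ we use $\hat h=h_0$. By Eq. (A1), the error tends to zero with $\theta_1$, uniformly in $\eta$.

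On $[\theta_1,\Theta]$ we apply Lemma 2 with

$$
\hat h(\Lambda_\theta(x))=\xi(x/\eta)\,u_\theta(x),\qquad J(\Lambda_\theta(x))=\Lambda_\theta'(x)\operatorname{sgn}(x)\,u_\theta'(x).
$$

The field $J$ is Lipschitz because $u_\theta'(0)=0$. The residuals are

$$
E_0=\big(\xi(x/\eta)-\operatorname{sgn}x\big)\partial_\theta u,\qquad 
E_1=\frac{\partial_x[\xi(x/\eta)u]}{\Lambda_\theta'}-\Lambda_\theta'\operatorname{sgn}(x)\,u' .
$$

Both vanish for $|x|>\eta$. For $|x|\le\eta$ they are bounded uniformly in $\eta$, because $u'=O(\eta)$ there and

$$
\frac{\eta^{-1}\xi'(x/\eta)}{\Lambda_\theta'(x)}\le\frac{\Theta}{\epsilon\theta_1}.
$$

Their norms are therefore $O(\sqrt\eta)$.

Let $\eta\to0$, then $\theta_1\to0$, then $\delta\to0$. The mismatch between the two choices of $\hat h$ at $\theta_1$ tends to zero in these limits. Thus $h_\Theta\circ\Lambda_\Theta\to\operatorname{sgn}(x)\,u_\Theta$ in $L^2(\varphi)$. Testing with the identity function gives

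$$
\liminf W(\Theta)\ge\int(|x|+\epsilon)\,u_\Theta\varphi\ge s_\Theta\sqrt{2/\pi}.
$$

For suitable $\delta,\theta_1,\eta$ we obtain $\Delta\mathcal W_1\ge c\sqrt{D_0}$ with $c=0.7\,(s_\Theta-s_0)>0$. ∎
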